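# Finding and counting separated log–concave clusters with a size–constrained determinant criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** The heteroscedastic determinant criterion is derived from normal populations but is applied to clusters of many shapes. We study it for arbitrary log–concave classes, without any constraint on their covariance matrices. Each class and each cluster is required to hold a proportion $\beta$ of the data. If the entropy term of the criterion receives a weight of order $K\ln(1/\beta)$, then an optimal partition has the true number of clusters and few errors, with high probability. This needs an affine invariant separation of order $K\ln^2(1/\beta)$, measured on the log–determinant scale, and a sample of size $d^2$ up to logarithms and powers of $1/\beta$. Here $K$ is the Poincaré constant of the standardized classes, which is at most logarithmic in the dimension $d$. For bounded $K$, the orders of weight and separation are best possible for this criterion, and so is the power of $d$. Without a size constraint proportional to the sample size, no fixed weight works. A second procedure, based on the same determinants, tolerates arbitrary outliers almost as numerous as the smallest class. Efficient computation is not claimed.

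**Key words** model–based clustering; determinant criterion; size constraints; number of clusters; misspecification; log–concave populations; outliers

## 1 Introduction

The classification model with unrestricted normal populations leads to two affine equivariant cluster criteria: the ML determinant criterion of Scott and Symons [23], and the MAP criterion of Symons [26], which adds the entropy of the cluster proportions. Both degenerate unless they are constrained. One may restrict the covariance matrices, see García-Escudero et al. [14], or the cluster sizes, see Rocke and Woodruff [21].

Gallegos and Ritter [13] developed the second approach. They showed that the assignment step of the resulting algorithm is a $\lambda$–assignment problem. They also proved that, for a fixed sample size, the criteria return the true normal classes as the means move infinitely far apart. For the number of clusters they proposed BIC on heuristic grounds. This leaves three questions.

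(i) How much separation is needed when sample size and dimension are large?

(ii) What does the criterion do when the classes are not normal?

(iii) Can it then tell how many classes there are?

The last question is a basic difficulty of model–based clustering. A likelihood is improved by covering one non–normal class with several normal components. Cai et al. [8] show that the posterior number of mixture components diverges under misspecification. Biernacki et al. [4] introduced the criterion ICL to counter this effect. Baudry [3] proved consistency of a criterion of this type on compact parameter sets. Its limit is the order preferred by a population contrast, which need not be the number of classes.

More is known about (i) and (ii) when the number of classes is given. Coretto and Hennig [11] treat nonparametric classes under eigenvalue constraints, in fixed dimension and as separation increases. Davis et al. [12] and Chen and Zhang [9] obtain sharp error rates for normal classes with unknown covariance matrices. The spectral methods of Kannan et al. [15] and Achlioptas and McSherry [1] apply to log–concave classes, but need separated means and are not affine equivariant. Bakshi et al. [2] give robust algorithms for normal and certain other classes with arbitrary covariance matrices, at a separation at least polynomial in the number of classes. Blanchard et al. [5] use size constraints to restore consistency of $k$–means.

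We answer the three questions for log–concave classes. These include skewed populations, uniform distributions on convex bodies, and classes that share their mean and differ only in shape. The only change to the criterion is a weight $\tau$ on its entropy term, a device known from entropy–constrained quantization [10].

The main result is Theorem 3.1. With suitable $\tau$, enough separation and enough data, optimizing over all size–constrained partitions yields the true number of classes and a nearly correct partition. Weight and separation depend on the dimension only through the Poincaré constant, and not at all on condition numbers. To our knowledge, no such guarantee was available for a normal likelihood criterion and a nonparametric family of classes. Proposition 3.2 shows that the size constraint is indispensable and that the orders are sharp. In the worst case, even normal discriminant analysis with *known* parameters needs a separation of the same order.

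Theorem 2.5 treats the unmodified, untrimmed ML and MAP criteria with a known number of classes. Section 4 deals with outliers. All upper bounds rest on Proposition 2.3, which limits what any normal density can gain on any part of a log–concave sample. Its proof uses the solution of the slicing problem by Klartag and Lehec [17].

## 2 Statistical model and constrained cluster criteria

Let $X_1,\dots,X_n$, $n\ge3$, be independent observations in $\mathbb R^d$. The set $1..n$ is divided into fixed, unknown *classes* $T_1,\dots,T_g$ of sizes $n_k=w_kn\ge\beta n\ge d+1$. In particular, $g\le1/\beta$. The observations in $T_k$ have a distribution $P_k$ with a log–concave Lebesgue density. We write $N_k$ for the normal density with the mean and covariance matrix of $P_k$.

A distribution is *standardized* if it has mean $0$ and covariance matrix $I$. Let $K\ge1$ be a number such that every $P_k$, once standardized, satisfies the Poincaré inequality
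$$\operatorname{Var}f\le K\,E|\nabla f|^2 .$$
The letter $c$ denotes positive absolute constants that may change from line to line. Numbered constants are fixed. One may take $K=1$ for normal classes. One may take $K=c$ for affine images of log–concave product measures and for elliptical log–concave classes, Bobkov [6, 7]. In all cases $K=c\ln(2d)$ will do, Klartag [16].

For $A\subseteq1..n$, let $S_A$ be the scatter matrix of $(X_i)_{i\in A}$, with divisor $\#A$, and let $\nu_A$ be the normal density fitted to these points by maximum likelihood. A partition $\mathcal C=(C_j)$ of $1..n$, into any number of clusters, is *admissible* if $p_j=\#C_j/n\ge\beta$ for all $j$. Almost surely, all its scatter matrices are regular. For $\tau\ge0$ we maximize
$$F_\tau(\mathcal C)=\sum_j\sum_{i\in C_j}\big(\tau\ln p_j+\ln\nu_{C_j}(X_i)\big)=\text{const}-\frac12\sum_j\#C_j\ln\det S_{C_j}-\tau n\,\mathrm H\big((p_j)_j\big),\tag{1}$$
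where $\mathrm H$ is the entropy. The cases $\tau=0$ and $\tau=1$ are the criteria (4) and (7) of [13] without trimming.

We call an admissible partition *competitive* if its criterion is at least that of the true partition. Optimal partitions are competitive. We say that $\mathcal C$ *recovers the classes up to* $\varepsilon$ if it has $g$ clusters and, after renumbering, $\sum_{j\ne k}\#(C_j\cap T_k)\le\varepsilon n$.

The criterion itself suggests a measure of separation. A normal density $\nu$ with parameters $m,V$ has the moment matrix
$$M_\nu=\begin{pmatrix}1&m^{\mathrm T}\\ m&V+mm^{\mathrm T}\end{pmatrix}.$$
With $\bar V=(V+V')/2$, put
$$\begin{aligned}\delta(\nu,\nu')&=\ln\det\frac{M_\nu+M_{\nu'}}2-\frac12\ln\det(M_\nu M_{\nu'})\\&=\ln\frac{\det\bar V}{\sqrt{\det V\det V'}}+\ln\Big(1+\tfrac14(m-m')^{\mathrm T}\bar V^{-1}(m-m')\Big).\end{aligned}\tag{2}$$
This quantity is affine invariant. Merging two clusters $A,A'$ of size $h$ lowers $F_0$ by exactly $h\,\delta(\nu_A,\nu_{A'})$. The classes have *separation* $\Delta$ if $\delta(N_k,N_l)\ge\Delta$ for all $k\ne l$. For $g=1$ this is no condition.

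Differences in shape add up over the dimensions in (2), whereas a difference in location enters through its logarithm. For classes that differ only in location, separation $\Delta$ therefore means a Mahalanobis distance exponential in $\Delta$.

We use the following facts.

**(A)** The function $\sqrt\delta$ is a metric, Sra [24]. The formula for the Bhattacharyya coefficient and $\ln(1+t)\le t$ give $-2\ln\int\sqrt{\nu\nu'}\ge\delta(\nu,\nu')$. Moreover, $\delta=\sum\ln\frac{1+\kappa}{2\sqrt\kappa}$, summed over the eigenvalues $\kappa$ of $M_\nu^{-1}M_{\nu'}$. Each term is nonnegative, so that
$$M_\nu\preceq4e^{2\delta(\nu,\nu')}M_{\nu'}.\tag{3}$$

**(B)** There is an absolute constant $c_0\ge1$ such that every standardized log–concave density on $\mathbb R^l$, $l\ge1$, is bounded by $c_0^{\,l}$ [17]. Marginals of log–concave densities are log–concave. For $l=1$, a standardized log–concave density is bounded by $1$ and by $c/(1+|x|)$, cf. [19].

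**(C)** The Poincaré inequality implies $\|f-Ef\|_p\le cp\sqrt K\,\|\nabla f\|_p$ for $p\ge2$, see Milman [20].

Throughout, $0<\varepsilon\le\beta$ is the tolerated error rate, and
$$\eta=\frac{d\ln^6n}{\beta^3\varepsilon\sqrt n},\qquad\omega=\frac{d\ln^6n}{\sqrt{\beta n}}=\beta^{5/2}\varepsilon\eta .$$
Our results hold with probability at least $1-c\eta$. In their proofs, and in 2.2 and 2.3, we may and do assume that $\eta$ is smaller than a suitable absolute constant. Finally, let
$$\psi(q)=q\ln^2(e^2/q),\qquad\psi(0)=0 .$$
This function is increasing and concave on $[0,1]$, hence subadditive.

The next three statements concern a single class $T_k$. In them, $E$ is expectation under $P_k$, $\hat E$ is the average over $T_k$, and $q=\#A/n_k$ for $A\subseteq T_k$. For a normal density $\nu$ with parameters $m,V$ we put
$$\lambda_k(\nu)=\operatorname{tr}(M_\nu^{-1}M_{N_k})=1+E(X-m)^{\mathrm T}V^{-1}(X-m).$$
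A *quadratic* is a polynomial of degree at most two. It is *centered* if $EW=0$, and we write $\rho(W)^2=E|\nabla W|^2$.

The first lemma takes the place of a scale constraint. It says that a flat normal density has no advantage over a thickened one.

### 2.1 Lemma

*Let $P_k$ be standardized and let $a=4\pi c_0^2$. For every normal density $\nu$ there is a normal density $\tilde\nu$ with covariance matrix $\succeq I/(2a)$ such that $u=\ln(\nu/\tilde\nu)$ satisfies*
$$Ee^{u}\le1\qquad\text{and}\qquad|u(x)|\le\lambda_k(\nu)(1+|x|^2).$$

**Proof.** After a rotation, $\nu$ has mean $m$ and inverse covariance matrix $\operatorname{diag}(a_1,\dots,a_d)$. Let $J=\{i\mid a_i>2a\}$, and obtain $\tilde\nu$ by replacing $a_i$ with $a$ for $i\in J$. Then
$$u(x)=\frac12\sum_{i\in J}\Big(\ln\frac{a_i}a-(a_i-a)(x_i-m_i)^2\Big).$$
Fact (B), applied to the marginal on $\mathbb R^J$, gives
$$Ee^u\le\prod_{i\in J}c_0\sqrt{\frac{2\pi a_i}{a(a_i-a)}}\le1 .$$
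The second claim follows from $|u(x)|\le\sum_{i\in J}a_i(\frac12+m_i^2+x_i^2)$ and $\lambda_k(\nu)=1+\sum_ia_i(1+m_i^2)$. □

The next lemma collects the properties of the sample that we need. It is proved in Appendix A.

### 2.2 Lemma

*Let $P_k$ be standardized. There is a random variable $\Theta\ge0$ of mean at most $c\omega$ such that the following holds outside an event of probability at most $c\omega$.*

*(a) For all centered quadratics $W$ and all $t\ge0$,*
$$\hat E(W^2-t)_+\le E(W^2-t)_++\rho(W)^2\Theta\qquad\text{and}\qquad\hat EW\le\rho(W)^2+\Theta .$$

*(b) $S_A\succeq I/512$ for all $A\subseteq T_k$ with $q\ge1/2$.*

*(c) If $u$ is a quadratic with $Ee^u\le1$ and $|u(x)|\le\lambda(1+|x|^2)$, $\lambda\ge1$, then for all $A\subseteq T_k$*
$$\frac1{n_k}\sum_{i\in A}u(X_i)\le\psi(q)+\Theta+\frac{cd^2}{n_k}\ln\lambda .$$

### 2.3 Proposition

*There is a random variable $\Theta_k\ge0$ of mean at most $c\omega$ such that, outside an event of probability at most $c\omega$, all $A\subseteq T_k$ and all normal densities $\nu$ satisfy*
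$$\frac1{n_k}\sum_{i\in A}\ln\frac\nu{N_k}(X_i)\le cK\psi(q)-q\,\delta(\nu,N_k)+\Theta_k+\frac{cd^2}{n_k}\ln\lambda_k(\nu)\tag{4}$$
*and, if $q\ge1/2$,*
$$\frac1{n_k}\sum_{i\in A}\ln\frac\nu{N_k}(X_i)\le cK\psi(1-q)-q\,\delta(\nu,N_k)+\Theta_k .\tag{5}$$

**Proof.** By affine invariance, assume that $P_k$ is standardized. We work on the event of Lemma 2.2.

*Step 1: quadratics.* Let $W$ be a centered quadratic whose Hessian has operator norm at most $1$, and let $\rho=\rho(W)$. The function $|\nabla W|$ is $1$–Lipschitz. Applying (C) to $W$ and to $|\nabla W|$, we find for $p\ge2$
$$\|W\|_p\le cp\sqrt K\big(\rho+cp\sqrt K\big).\tag{6}$$
Let $A\neq\emptyset$, $p=\ln(e^2/q)$, and $b=\rho^2+c_1Kp^2$. If $c_1$ is large enough then $\|W\|_p\le b/e$ by (6). Hence
$$E(W^2-b^2)_+\le b^{2-p}E|W|^p\le b^2e^{-p}\le b^2q .$$
We sum the pointwise inequality $W\le b+(W^2-b^2)_+/(2b)$ over $A$. Lemma 2.2(a) and $\rho^2\le b$ yield
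$$\frac1{n_k}\sum_{i\in A}W(X_i)\le2qb+\Theta=2q\rho^2+2c_1K\psi(q)+\Theta .\tag{7}$$
The final bound also holds for $A=\emptyset$.

*Step 2: thick densities.* Put $L=\max\{2a,512\}$ and let $\nu$ have covariance matrix $\succeq I/L$. In the coordinates of Lemma 2.1, the quadratic $v=\ln(\nu/N_k)$ satisfies
$$-2Ev=\sum_i\big(a_i-1-\ln a_i+a_im_i^2\big),\qquad E|\nabla v|^2=\sum_i\big((a_i-1)^2+a_i^2m_i^2\big).$$
Since $a_i\le L$, we have $a_i-1-\ln a_i\ge(a_i-1)^2/(2L)$, and so $-Ev\ge E|\nabla v|^2/(4L)$. The Hessian of $v$ has norm at most $L$. Therefore $W=(v-Ev)/(32L)$ is as in Step 1, and
$$v\le32L\,\big(W-8\rho(W)^2\big).\tag{8}$$
By (7), $n_k^{-1}\sum_{i\in A}v(X_i)\le cK\psi(q)+c\Theta$.

If $q\ge1/2$, we apply (7) to $-W$ and $T_k\setminus A$ instead. Together with the bound on $\hat EW$ this gives
$$\frac1{n_k}\sum_{i\in A}W(X_i)=\hat EW-\frac1{n_k}\sum_{i\in T_k\setminus A}W(X_i)\le2\rho^2+2c_1K\psi(1-q)+2\Theta .$$
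Since $8q\ge2$, (8) now shows $n_k^{-1}\sum_{i\in A}v(X_i)\le cK\psi(1-q)+c\Theta$.

*Step 3: arbitrary densities.* Write $\ln(\nu/N_k)=u+\ln(\tilde\nu/N_k)$ as in Lemma 2.1. Lemma 2.2(c) and Step 2 prove (4) without the term $-q\delta$. If $q\ge1/2$, the left side of (5) is largest for $\nu=\nu_A$, and Step 2 applies to $\nu_A$ by Lemma 2.2(b). This proves (5) without the term $-q\delta$.

*Step 4: the distance term.* The density $\nu'=\sqrt{\nu N_k}\big/\!\int\sqrt{\nu N_k}$ is normal. By (A),
$$\ln\frac\nu{N_k}\le2\ln\frac{\nu'}{N_k}-\delta(\nu,N_k).$$
The squared Mahalanobis distance of $\nu'$ is pointwise at most the average of those of $\nu$ and $N_k$. Hence $\lambda_k(\nu')\le\lambda_k(\nu)+d\le(d+1)\lambda_k(\nu)$. Step 3, applied to $\nu'$, proves (4) and (5) with $\Theta_k=c(\Theta+d^2\ln n/n_k)$. □

We return to the whole data set. Given an admissible partition, we call the sets $C_j\cap T_k$ its *cells* and put
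$$p_{jk}=\#(C_j\cap T_k)/n,\qquad q_{jk}=p_{jk}/w_k,\qquad\delta_{jk}=\delta(\nu_{C_j},N_k).$$
Let $k(j)$ be a class that minimizes $\delta_{jk}$. A cell is *domestic* if $k=k(j)$ and *foreign* otherwise. It is *minor* if $q_{jk}\le1/2$ and *major* otherwise. Define
$$\varphi=\sum_{\text{foreign}}p_{jk},\qquad G=\sum_{\text{minor}}w_k\psi(q_{jk}),\qquad H=\sum_{j,k}p_{jk}\ln\frac1{q_{jk}} .$$
Thus $\varphi$ measures how much the partition mixes classes, while $G$ and $H$ measure how much it splits them.

### 2.4 Proposition

*There are absolute constants $c_2,c_3\ge1$ with the following property. If the classes have separation $\Delta$ then, with probability at least $1-c\eta$, every competitive partition satisfies (a) and (b).*

*(a) We have*
$$\frac\Delta8\varphi+\tau H\le c_2KG+\tau\varphi\ln\frac{eg}\varphi+\frac\varepsilon{32}.\tag{9}$$

*(b) If it has $g$ clusters, if all its minor cells are foreign, and if*
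$$\Delta\ge c_3\Big(\tau+K\ln\frac e\varepsilon\Big)\ln\frac e\varepsilon,\tag{10}$$
*then $\varphi\le\varepsilon$.*

**Proof.** (a) We first control the last term in (4). Write $Y_i=(1,X_i^{\mathrm T})^{\mathrm T}$ and $M_k=M_{N_k}$, and let $\kappa_{kl}$ be the largest eigenvalue of $M_k^{-1}M_l$. Choose $z$ with $z^{\mathrm T}M_kz=1$ and $z^{\mathrm T}M_lz=\kappa_{kl}$.

For $i\in T_l$, the variable $\xi=z^{\mathrm T}Y_i/\sqrt{\kappa_{kl}}$ has a mean $\mu$ and a standard deviation $\sigma$ with $\mu^2+\sigma^2=1$. If $\sigma=0$ then $|\xi|=1$. Otherwise, by (B), its density at $t\in[-\frac12,\frac12]$ is at most $c/(\sigma+|t-\mu|)\le2c$. Hence $P[|\xi|\le n^{-3}]\le cn^{-3}$. There are at most $n^2$ pairs $(i,k)$. So, outside an event of probability $c/n$,
$$Y_i^{\mathrm T}M_k^{-1}Y_i\ge(z^{\mathrm T}Y_i)^2\ge n^{-6}\kappa_{kl}\qquad\text{for all }k,l\text{ and }i\in T_l .$$
Now let $i\in C_j\cap T_l$, $k=k(j)$, $M=M_{\nu_{C_j}}$, and $\gamma=4e^{2\delta_{jk}}$. Since $Y_iY_i^{\mathrm T}\preceq nM$, we have $Y_i^{\mathrm T}M^{-1}Y_i\le n$. Using (3) twice,
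$$\lambda_l(\nu_{C_j})\le\gamma(d+1)\kappa_{kl}\le\gamma(d+1)n^6\,Y_i^{\mathrm T}M_k^{-1}Y_i\le\gamma^2(d+1)n^7 .$$
Thus every nonempty cell $C_j\cap T_l$ satisfies
$$\ln\lambda_l(\nu_{C_j})\le4\delta_{j,k(j)}+c\ln n .\tag{11}$$

Apply (4) to the nonempty minor cells and (5) to the major cells, with $\nu=\nu_{C_j}$. Multiply by $w_k$ and add up. We estimate the resulting terms in turn.

If a class has a major cell, all its other cells are minor. By subadditivity, the terms containing $\psi$ therefore sum to at most $c_2KG$.

By (11), the last terms of (4) contribute at most
$$\frac{cd^2}{\beta n}\big(\delta_{j,k(j)}+\ln n\big)$$
for cluster $j$. Since $d^2/(\beta^2n)\le\eta^2$ is small, the part containing $\delta_{j,k(j)}$ is at most $\frac\beta2\delta_{j,k(j)}\le\frac12\sum_kp_{jk}\delta_{jk}$.

As there are at most $1/\beta$ clusters, we obtain
$$\frac1n\sum_{j,k}\sum_{i\in C_j\cap T_k}\ln\frac{\nu_{C_j}}{N_k}(X_i)\le c_2KG-\frac12\sum_{j,k}p_{jk}\delta_{jk}+\Xi,\tag{12}$$
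where
$$\Xi=\frac1\beta\sum_kw_k\Theta_k+\frac{cd^2\ln n}{\beta^2n}.$$
The variable $\Xi$ does not depend on the partition, and its mean is at most $c\omega/\beta\le c\varepsilon\eta$. By Markov's inequality, $\Xi\le\varepsilon/32$ outside an event of probability $c\eta$. The other exceptional events have total probability at most $cg\omega+c/n\le c\eta$.

For a foreign cell, (A) gives $\sqrt\Delta\le\sqrt{\delta_{j,k(j)}}+\sqrt{\delta_{jk}}\le2\sqrt{\delta_{jk}}$. Hence $\sum p_{jk}\delta_{jk}\ge\Delta\varphi/4$.

The criterion of the true partition is at least $\sum_k\sum_{i\in T_k}(\tau\ln w_k+\ln N_k(X_i))$. For a competitive partition, the left side of (12) plus $\tau\sum p_{jk}\ln(p_j/w_k)$ is therefore nonnegative. Finally, Fano's inequality for the guess $j\mapsto k(j)$ shows
$$\sum_{j,k}p_{jk}\ln\frac{p_j}{w_k}=\sum_{j,k}p_{jk}\ln\frac{p_j}{p_{jk}}-H\le\varphi\ln\frac{eg}\varphi-H .$$
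This proves (9).

(b) For $t\ge\max\{1,\ln g\}$ we have
$$\psi(q)\le9t^2(q+e^{-t})\qquad\text{and}\qquad\varphi\ln\frac{eg}\varphi\le2t\varphi+e^{-t}.\tag{13}$$
For the first inequality, distinguish $q\ge e^{-t}$ from $q<e^{-t}$. For the second, bound the concave function $\varphi\ln(e/\varphi)$ by its tangent at $e^{-t}$.

Take $t=2\ln(e/\varepsilon)$. By hypothesis, $G\le9t^2(\varphi+ge^{-t})$. If $c_3$ is large then (10) implies $\Delta\ge16(9c_2Kt^2+2\tau t)$, and (9) yields
$$\frac\Delta8\varphi\le\frac\Delta{16}(\varphi+ge^{-t})+\frac\varepsilon{32}.$$
Since $ge^{-t}\le\varepsilon/e^2$ and $\Delta\ge1$, it follows that $\varphi\le\varepsilon$. □

The first consequence concerns the classical criteria.

### 2.5 Theorem

*There is an absolute constant $c$ with the following property. Let $0\le\tau\le1$ and let the classes have separation*
$$\Delta\ge cK\Big(\frac{\ln^2(eg)}\beta+\ln^2\frac e\varepsilon\Big).$$
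*With probability at least $1-c\eta$, every competitive partition with $g$ clusters recovers the classes up to $\varepsilon$.*

**Proof.** Concavity gives $G\le g\psi(1/g)=\ln^2(e^2g)$. Also $\varphi\ln(eg/\varphi)\le\ln(eg)$. If $c$ is large then (9) implies $\varphi<\beta/2$. So every class has more than half of its members in domestic cells. In particular, $j\mapsto k(j)$ is onto, hence bijective. Each class thus has exactly one domestic cell, and this cell is major. Proposition 2.4(b) gives $\varphi\le\varepsilon$. □

## 3 Number of clusters

We now let partitions with different numbers of clusters compete, with no further penalty. The idea can be read off from (9). Splitting a proportion $q$ off a class gains at most a multiple of $Kq\ln^2(1/q)$ and costs $\tau q\ln(1/q)$. The gain may win as $q\to0$, but the size constraint excludes such small clusters.

### 3.1 Theorem

*There is an absolute constant $c$ with the following property. Let the classes be log–concave as in Section 2, with proportions at least $\beta$, Poincaré constant $K$, and separation $\Delta$. Let $0<\varepsilon\le\beta$ and assume*
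$$\tau\ge cK\ln\frac e\beta,\qquad\Delta\ge c\Big(\tau+K\ln\frac e\varepsilon\Big)\ln\frac e\varepsilon .$$
*Then, with probability at least*
$$1-\frac{c\,d\ln^6n}{\beta^3\varepsilon\sqrt n},$$
*every competitive partition has exactly $g$ clusters and recovers the classes up to $\varepsilon$. This applies in particular to every maximizer of $F_\tau$ over all admissible partitions.*

**Proof.** Let $s=c_4\ln(e/\beta)$, with $c_4\ge1$ so large that $se^{-s}\le\beta^2/12$ for all $\beta\le1$. If $c$ is large then (10) holds, $\tau\ge24c_2Ks$, and $\Delta\ge32\tau s$.

For $e^{-s}\le q\le1/2$, the number $\ln(e^2/q)$ is at most $3s$ and at most $4\ln(1/q)$. For $q<e^{-s}$ we have $\psi(q)\le9s^2e^{-s}$. Since there are at most $1/\beta$ clusters,
$$G\le12sH+9s^2e^{-s}/\beta,\qquad\text{whence}\qquad c_2KG\le\frac\tau2H+\frac{\tau\beta}{12}.$$
The second inequality in (13), with $t=s$, gives
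$$\tau\varphi\ln\frac{eg}\varphi\le\frac\Delta{16}\varphi+\frac{\tau\beta}{12}.$$
Inserting both bounds in (9), we find
$$\frac\Delta{16}\varphi+\frac\tau2H\le\frac{\tau\beta}6+\frac\varepsilon{32}\le\frac{\tau\beta}5 .$$
Let $\chi=\sum_{\text{minor}}p_{jk}$. Since $H\ge\chi\ln2$ and $\Delta/16\ge2\tau$, the left side is at least $\tau(\varphi+\chi)/3$. Therefore
$$\varphi+\chi<\beta .$$

Every class and every cluster holds a proportion at least $\beta$ of the data. So each of them contains a cell that is both domestic and major. A class has at most one major cell, and a cluster has exactly one domestic cell. Hence $j\mapsto k(j)$ is a bijection between clusters and classes, and all domestic cells are major. Proposition 2.4(b) completes the proof. □

The estimator needs only $\beta$ and a bound on $K$. With the smallest permitted weight, a separation of order $K\ln^2(e/\varepsilon)$ suffices, so the factor $1/\beta$ of Theorem 2.5 disappears. For fixed $\beta$ and $\varepsilon$, the estimate of $g$ is consistent whenever $n/(d^2\ln^{12}n)\to\infty$.

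For each number of clusters, the multipoint reduction step of [13] can be run with the weights $\tau\ln p_j+\ln\nu_{C_j}(X_i)$. The proof of its monotonicity is unchanged. We do not claim that it reaches a competitive partition.

The next proposition shows that none of the three requirements, on $\tau$, $\Delta$ and $n$, can be essentially weakened. All populations in it have $K\le c$.

### 3.2 Proposition

*(a) Let $d=g=1$ and let $P_1$ be exponential. If $\beta\le1/e$ and $\tau\le\frac12(\ln(1/\beta)-1)$ then, almost surely for large $n$, some admissible partition in two clusters exceeds the true partition in $F_\tau$ by at least $\beta n/3$.*

*(b) Let $\beta\le1/4$, $\Delta>0$ and $\frac32\Delta+5<\tau\ln(1/\beta)$. There are two uniform classes on the line with separation $\Delta$ such that, almost surely for large $n$, no maximizer of $F_\tau$ recovers them up to $\beta/2$.*

*(c) For all $g\ge2$ and $l\ge1$ there are $g$ log–concave populations with separation $\Delta=l\ln(9/8)$ for which the rule $x\mapsto\operatorname{argmax}_kN_k(x)$ errs, in each class, with probability at least $\frac14\min\{1,(g-1)e^{-9\sqrt\Delta}\}$.*

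*(d) Let $\beta\le1/2$, let $n\ge2d+2$ be even, and let $4\tau n\ln2\le d(d+1)$. Then the one–cluster partition is optimal for no data set in general position.*

**Proof.** (a) Let the variance be $1$, put $t=\ln(1/\beta)$, and split off the $\lceil\beta n\rceil$ largest observations. The two scatter values converge to $1$ and to $v=1-\beta t^2/(1-\beta)^2$. The gain per observation converges to
$$-\frac{1-\beta}2\ln v-\tau\mathrm H(\beta,1-\beta)\ge\frac{\beta t^2}2-\tau\beta(t+1)\ge\frac\beta2 .$$

(b) Take centered uniform populations with variances $1$ and $\sigma^2\le1$, where $\Delta=\ln\frac{1+\sigma^2}{2\sigma}$, and let $n_2=\lceil\beta n\rceil$. The following estimates hold up to terms $o(1)$, uniformly in the partition.

By the Glivenko–Cantelli theorem, a proportion $q$ of a uniform class has scatter at least $q^2$ times the class variance. Moreover, $S_C\ge(\#A/\#C)S_A$ for $A\subseteq C$. An admissible partition that recovers the classes up to $\beta/2$ therefore has
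$$\beta\le p_2\le\tfrac32\beta,\qquad S_{C_2}\ge\sigma^2/12,\qquad S_{C_1}\ge(1-\beta)^3 .$$
The whole sample has scatter at most $1$, and $\ln(1/\sigma)\le\Delta+\ln2$. So the gain per observation over the one–cluster partition is at most
$$\frac{3\beta}4\ln\frac{12}{\sigma^2}+\frac32\ln\frac1{1-\beta}-\tau\beta\ln\frac1\beta\le\beta\Big(\frac32\Delta+5-\tau\ln\frac1\beta\Big)<0 .$$

(c) Divide $d=gl$ coordinates into $g$ blocks of length $l$. Under $P_k$, let the coordinates be independent, centered Laplace variables, of variance $2$ in block $k$ and of variance $1$ elsewhere. Formula (2) gives the stated separation. The rule selects the block of largest norm.

By Markov's inequality, block $k$ has squared norm at most $4l$ with probability at least $1/2$. Independently, the first coordinate of each other block exceeds $2\sqrt l$ in absolute value with probability $e^{-\sqrt{8l}}\ge e^{-9\sqrt\Delta}$. It remains to use $1-(1-p)^{g-1}\ge\frac12\min\{1,(g-1)p\}$.

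(d) Transform the vectors $(1,x_i^{\mathrm T})^{\mathrm T}$ linearly into vectors $y_i$ with $\sum y_iy_i^{\mathrm T}=I$. Let $s_i=\pm1$ describe a uniformly random split in two halves, and put $Q=\sum s_iy_iy_i^{\mathrm T}$. The split raises $F_0$ by
$$-\frac n4\ln\det(I-Q^2)\ge\frac n4\operatorname{tr}Q^2 .$$
We have $Es_is_j=-1/(n-1)$ for $i\neq j$, $\sum_{i,j}(y_i^{\mathrm T}y_j)^2=d+1$, and $\sum|y_i|^4\ge(d+1)^2/n$. Hence
$$E\operatorname{tr}Q^2=\frac{n\sum|y_i|^4-(d+1)}{n-1}\ge\frac{d(d+1)}{n-1}.$$
So some split gains more than $d(d+1)/4$, while its entropy term costs $\tau n\ln2$. □

The gain in Part (a) is linear in $n$, so adding a BIC penalty does not remove it. In particular, the untrimmed MAP criterion with BIC splits a single exponential class if $\beta\le e^{-3}$. If the lower bound on cluster sizes is $o(n)$, then the partitions in (a) are eventually admissible for every $\beta$, and every fixed weight $\tau$ fails.

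Parts (a) and (b) together show that, as $\beta\to0$, no weight succeeds for all log–concave classes at a separation $o(\ln^2(1/\beta))$. By Part (c), the order $\ln^2(1/\varepsilon)$ is needed even by the supervised normal rule. Part (d) shows that $n$ must be at least of order $d^2/\tau$.

## 4 Outliers

The preceding theorems concern uncontaminated data, and we do not prove them for the trimmed criteria of [13]. However, Proposition 2.3 leads to another trimming procedure, whose tolerance does not decrease with the dimension. It adapts the idea of resilience of Steinhardt et al. [25] to determinants.

Let the $n$ observations now consist of the classes $T_1,\dots,T_g$, each of size at least $\beta n$ as before, and a set $T_0$ of outliers. The outliers are arbitrary and may depend on the regular observations.

Put $h=\lceil\beta^2\varepsilon n\rceil$ and fix $R>0$. Call a set $C\subseteq1..n$ *cohesive* if all its subsets $A,A'$ of size $h$ have regular scatter matrices and satisfy $\delta(\nu_A,\nu_{A'})\le R$. Given the number $r$ of observations to be retained, the procedure chooses a family of disjoint cohesive sets that contains exactly $r$ observations and has as few members as possible. It is affine equivariant and does not use $g$.

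### 4.1 Theorem

*There is an absolute constant $c$ with the following property. Assume that the classes have separation $\Delta$ and that*
$$\#T_0\le n-r\le(\beta-\varepsilon)n,\qquad R\ge cK\ln^2\frac e\varepsilon,\qquad\Delta>4R .$$
*With probability at least $1-c\eta$, and for all positions of the outliers, the procedure has a solution and every solution consists of exactly $g$ sets. They can be numbered so that at most $\varepsilon n$ retained regular observations lie in a wrong set.*

**Proof.** Proposition 2.3 concerns one class at a time and remains valid. Let $A\subseteq T_k$, $\#A=h$, so that $q=h/n_k\ge\beta^2\varepsilon/w_k\ge\varepsilon^3$. For $\nu=\nu_A$ the left side of (4) is nonnegative. Writing $\delta=\delta(\nu_A,N_k)$, we have $\ln\lambda_k(\nu_A)\le2\delta+\ln(4d+4)$ by (3). Dividing (4) by $q$ gives
$$\delta\le cK\ln^2\frac e\varepsilon+\frac{w_k\Theta_k}{\beta^2\varepsilon}+\frac{cd^2}h\big(2\delta+\ln(4d+4)\big).$$
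Here $d^2\ln n/h\le\eta^2$ is small. Moreover, $\sum_kw_k\Theta_k\le\beta^2\varepsilon$ outside an event of probability $c\omega/(\beta^2\varepsilon)\le c\eta$. Thus $\delta(\nu_A,N_k)\le R/4$ for all such $A$ and all $k$, on an event that does not involve the outliers.

By (A), every subset of a class is cohesive. Since there are at least $r$ regular observations, a solution exists and has at most $g$ members. Again by (A), $h$–subsets $A,A'$ of different classes satisfy
$$\sqrt{\delta(\nu_A,\nu_{A'})}\ge\sqrt\Delta-\sqrt R>\sqrt R .$$
So a cohesive set contains $h$ or more members of at most one class.

On the other hand, at least $\varepsilon n$ members of each class are retained. Some set of the solution contains at least $\varepsilon n/g\ge\beta\varepsilon n$ of them, hence at least $h$. Consequently there are exactly $g$ sets, one for each class. At most $g(g-1)(h-1)\le\varepsilon n$ regular observations lie in a wrong set. □

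The bound on the number of outliers is nearly the best possible. If $\lceil\beta n\rceil$ outliers were allowed, they could be a sample from one more separated population, and no method could tell $g$ from $g+1$.

# Appendix

## A Proof of Lemma 2.2

The lemma does not involve $K$, and $\omega\le1$ implies $d\le n$. By [16], we may therefore use here a value $K\le c\ln n$.

(a) A centered quadratic has the form $W(x)=\frac12(x^{\mathrm T}Qx-\operatorname{tr}Q)+z^{\mathrm T}x$ with symmetric $Q$, and $\rho(W)^2=\operatorname{tr}Q^2+|z|^2$. The centered quadratics thus form a Euclidean space with norm $\rho$ and dimension at most $2d^2$. In it,
$$W(x)=\langle W,Z(x)\rangle,\qquad Z(x)=\big(\tfrac12(xx^{\mathrm T}-I),\,x\big),\qquad|Z(x)|\le|x|^2+d .$$
Put $Z_i=Z(X_i)$, $i\in T_k$. These vectors are centered, and their covariance operator has norm at most $K$ by the Poincaré inequality. Fact (C), with $f(x)=|x|$ and $p=4\ln n$, gives
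$$B^2:=E\max_i|Z_i|^2\le c(d+K\ln^2n)^2\le cd^2\ln^6n .$$
Let $\Theta_1=|n_k^{-1}\sum Z_i|^2$. Then $\hat EW\le\rho(W)^2+\Theta_1$ and $E\Theta_1\le B^2/n_k\le c\omega$.

Let $s_i$ be independent random signs. Rudelson's inequality [22] states, for fixed vectors $z_i$ in dimension $D$,
$$E\Big\|\sum s_i\,z_i\otimes z_i\Big\|\le c\sqrt{\ln(2D)}\,\max_i|z_i|\,\Big\|\sum z_i\otimes z_i\Big\|^{1/2}.$$
Put $U=E\|n_k^{-1}\sum s_iZ_i\otimes Z_i\|$ and $\zeta=B^2\ln n/n_k$. By symmetrization, $E\|n_k^{-1}\sum Z_i\otimes Z_i\|\le K+2U$. Rudelson's and the Cauchy–Schwarz inequalities give $U\le c\sqrt{\zeta(K+2U)}$. Hence
$$U\le c\big(\sqrt{K\zeta}+\zeta\big)\le c\omega .$$

If $\rho(W)\le1$ then the Hessian of $W$ has norm at most $1$. Estimate (6), which uses only (C), shows $\|W\|_p\le\sqrt{t_0}/e$ for $p=2\ln n$ and some $t_0=c\ln^6n$. Hence $E(W^2-t_0)_+\le t_0/n^2$. Symmetrization and the contraction principle [18, Chapter 4] yield
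$$E\sup_{\rho(W)\le1,\ 0\le t\le t_0}(\hat E-E)(W^2-t)_+\le c\Big(U+\frac{t_0}{\sqrt{n_k}}\Big)\le c\omega .$$
For $t>t_0$ we have $(\hat E-E)(W^2-t)_+\le(\hat E-E)(W^2-t_0)_++t_0/n^2$. So the supremum $\Theta_2$ over $\rho(W)\le1$ and all $t\ge0$ also has mean at most $c\omega$. The first inequality in (a) follows by homogeneity.

(b) By (B), a slab of half–width $1/16$ has probability at most $1/8$. Slabs form a Vapnik–Chervonenkis class of dimension at most $cd$, so the expected uniform deviation of their empirical frequencies is at most $c\sqrt{d/n_k}$, see [27]. Outside an event of probability $c\omega$, no such slab contains more than $n_k/4$ observations of the class. If $q\ge1/2$, at least half of the points of $A$ are then farther than $1/16$ from any given hyperplane. This proves $S_A\succeq I/512$.

(c) The quadratics form a space of dimension $D\le3d^2$, normed by $\|u\|_*=\sup_x|u(x)|/(1+|x|^2)$. For each integer $l\ge1$, the set $\{u\mid Ee^u\le1,\ \|u\|_*\le e^l\}$ contains a $1/n$–net of size at most $(3ne^l)^D$.

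Fix a member $u$ of this net and $q\in\{1/n_k,\dots,1\}$. The product $\prod_{i\in T_k}(1+qe^{u(X_i)})$ has mean at most $e^{qn_k}$, and it dominates $\prod_{i\in A}qe^{u(X_i)}$ for every $A\subseteq T_k$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_{i\in A}u(X_i)\le qn_k\ln\frac eq+t\qquad\text{for all }A\text{ of size }qn_k .$$
Take $t=D\ln(3ne^l)+l+2\ln n$. Summed over $l$, $q$ and the nets, the failure probabilities are at most $1/n\le\omega$.

For a general $u$ as in (c), choose $l=\lfloor\ln\lambda\rfloor+1$. Passing to the nearest member of the net changes $n_k^{-1}\sum_{i\in A}u(X_i)$ by at most $\Theta_3=\hat E(1+|X|^2)/n$, which has mean $(d+1)/n\le2\omega$. Since $q\ln(e/q)\le\psi(q)$, the lemma holds with
$$\Theta=\Theta_1+\Theta_2+\Theta_3+cd^2\ln n/n_k .\qquad\square$$
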